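# When does overfitting favor fewer categories?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker partitions $n$ observables into categories. In each category he takes the action that did best in a sample of $t$ observations, breaking ties at random. We ask which preferences over categorizations his expected payoff can generate as the finite decision problem and the environment vary. The possible payoff functions are exactly those with no interactions among more than $t+1$ observables. We then ask when overfitting can act like a complexity cost, so that among categorizations with at most $K$ categories, fewer is always better. Two observations suffice for $K=3$. For $4\le K\le n$, the smallest sample that permits this has order $\sqrt{n\ln K}$ and equals $\sqrt{2n\ln K}+O(\sqrt n)$. For large $K$ and samples well above this threshold, we find the growth exponent of the least stakes that make every such comparison worth one unit. The exponent has a kink at $t=n\ln 2$.

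*JEL classification:* D81; D83

*Keywords:* Categorization; Overfitting; Value of information; Complexity costs; Testable implications

## 1. Introduction

There are two familiar reasons to use few categories. One is that each category is costly to describe or maintain, as in Dye [6]. The other, proposed by Al-Najjar and Pai [1], is that fine categories overfit. Al-Najjar and Pai bound worst-case overfit in terms of the number of categories, and they exhibit a fixed environment in which a refinement lowers expected payoff.

Their example raises a question. If the value of a categorization need not respect refinement, what must it respect? In particular, can overfitting in a single environment rank categorizations by the number of their categories, as a complexity cost does?

Our first result lists all the restrictions. With $t$ observations, the value of a categorization is a sum of terms, one for each set of at most $t+1$ observables that it keeps together. Every function of this form arises in some finite decision problem, and the functions for finitely many sample sizes can be chosen independently.

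Our second result concerns the ranking. Consider categorizations of $n$ observables into at most $K$ categories. For $K=3$, two observations can make fewer categories always better, however large $n$ is. For $K=4$, the sample must have size of order $\sqrt n$. For large $K$, the threshold is asymptotic to $\sqrt{2n\ln K}$. The lower bound covers every finite decision problem and every environment. It is asymptotically attained by the decision whether to invest in an asset whose return is independent of the observable. Thus a consistent preference for fewer categories requires that data not be too scarce.

Third, we ask how strong this preference can be. For large $K$ and samples well above the threshold, the answer depends on the fraction of observables that the sample can be expected to contain. The preference weakens rapidly as this fraction falls below one half.

Related work is discussed in Section 5.1. Appendix A collects the tools we borrow, and Appendix B contains the proofs.

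## 2. The setting

We use the setting of [1]. There is a set $X$ of $n\ge2$ *observables*. A *decision problem* consists of a finite set $Y$ of outcomes, a finite set $A$ of actions, and a payoff function $u:Y\times A\to\mathbb R$. Its *stakes* are $\max u-\min u$. An *environment* is a distribution $P$ on $X\times Y$.

The decision maker sees $t\ge1$ independent draws $(x_1,y_1),\dots,(x_t,y_t)$ from $P$. He then faces a fresh draw $(x_0,y_0)$, and must act after seeing only $x_0$.

**Example 1** *(Investment).* Let $A=\{0,1\}$, $Y=\{\pm1,\dots,\pm(t+1)\}$ and $u(y,a)=ay$. The observable describes an asset, the outcome is its return, and action 1 is to invest.

## 3. The value of a categorization

A *categorization* is a partition $\mathcal Q$ of $X$ into $|\mathcal Q|$ nonempty categories. Among the rules $X\to A$ that are constant on categories, the decision maker picks one with the highest sample payoff. We assume that ties are broken uniformly at random.

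Equivalently, in each category $C$ he draws an action $a_C$ uniformly from the maximizers of $\sum_{i\ge1:\,x_i\in C}u(y_i,a)$. If $C$ has no observations, all actions tie. The *value* of $\mathcal Q$ is his expected payoff:

$$
W_t(\mathcal Q)=\sum_{C\in\mathcal Q}w_t(C),\qquad w_t(C)=E\big[\mathbf 1(x_0\in C)\,u(y_0,a_C)\big]. \tag{1}
$$

For nonempty $S\subseteq X$, let $I_S(\mathcal Q)$ equal 1 if $S$ lies within one category of $\mathcal Q$, and 0 otherwise.

**Definition 1.** A function $W$ on categorizations has *order at most $d$* if $W=\sum_{1\le|S|\le d}\beta_SI_S$ for some real numbers $\beta_S$.

The coefficients with $|S|\ge2$ are identified. Let $\mathcal Q_R$ merge the elements of $R$ and leave all other observables apart. Möbius inversion gives

$$
\beta_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}W(\mathcal Q_R). \tag{2}
$$

**Observation 1.** The function $w_t(C)$ is a linear combination of the functions $\mathbf 1(S\subseteq C)$ with $1\le|S|\le t+1$. Hence $W_t$ has order at most $t+1$.

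With one observation, for example, the gain from merging three singletons equals the sum of the gains from the three pairwise mergers. A pure cost of $\gamma>0$ per category violates this equation, since $2\gamma\ne3\gamma$.

## 4. Preferences over categorizations

### 4.1. Which values are possible?

Observation 1 is the only restriction. This remains so if we fix a generic environment, compare several sample sizes, and require the observable to be worthless to anyone who knows $P$.

**Proposition 1.** *Fix a finite $Y$ with $|Y|\ge n+2$. Lebesgue-almost every environment $P$ has the following property. Let $T$ be a positive integer, and for each $t\le T$ let $V_t$ have order at most $t+1$. Then there are a finite $A$ and a payoff function $u$ such that:*

1. *$W_t(\mathcal Q)=V_t(\mathcal Q)$ for every $t\le T$ and every $\mathcal Q$;*
2. *under $P$, the same action is optimal at every observable.*

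By the second property, every categorization allows an optimal rule. All the differences in value come from overfitting.

**Corollary 1.** *For any categorizations $\mathcal Q_1,\dots,\mathcal Q_T$, there are a decision problem and an environment in which $\mathcal Q_t$ is the unique best categorization with $t$ observations, for every $t\le T$.*

The bounds in [1] on the admissible number of categories grow with the sample. The best categorization in a given environment can instead become coarser, or cycle, over any finite horizon.

**Corollary 2.** *Let $\gamma>0$ and $v\in\mathbb R$. The function $v-\gamma|\mathcal Q|$ equals $W_t$ for some decision problem and environment if and only if $t\ge n-1$.*

### 4.2. When are fewer categories always better?

Corollary 2 demands an exact match of payoffs. An observer of choices would see only a ranking, which suggests a weaker requirement.

**Definition 2.** A function $W$ is *$K$-parsimonious with margin $\gamma>0$* if

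$$
|\mathcal Q|<|\mathcal Q'|\le K\quad\Longrightarrow\quad W(\mathcal Q)\ge W(\mathcal Q')+\gamma .
$$

It is *$K$-parsimonious* if this holds for some $\gamma>0$.

Let $t^*(n,K)$ be the least $t$ for which $W_t$ is $K$-parsimonious in some decision problem and environment. By Proposition 1, every larger $t$ then has this property too.

**Proposition 2.** *For every $n\ge3$, we have $t^*(n,3)\le2$. For $4\le K\le n$,*

$$
\sqrt{(n-2)/6}-1\ \le\ t^*(n,K)\ \le\ \Big\lceil\sqrt{(2n+1)\ln(8K)}\,\Big\rceil, \tag{3}
$$

*and, with an absolute implied constant,*

$$
t^*(n,K)=\sqrt{2n\ln K}+O(\sqrt n). \tag{4}
$$

*The upper bounds are achieved in the investment problem, with $x$ uniform and $y$ independent of $x$.*

The intuition is as follows. After we average over relabelings of $X$, the contribution of a category is a polynomial in its size, of degree at most $t+1$. Parsimony is an ordinal condition, but it constrains this polynomial tightly. A difference between two category sizes can be repeated many times within one categorization, and the total must never outweigh one extra category.

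Small categories must therefore all cost nearly the same, apart from a term proportional to size. The empty set costs nothing. A polynomial needs a high degree to jump between 0 and 1 and then stay flat.

### 4.3. How high must the stakes be?

A strict preference may be too weak to matter. Let $\theta^*(n,t,K)$ be the infimum of the stakes over all decision problems and environments in which $W_t$ is $K$-parsimonious with margin 1. Equivalently, $1/\theta^*$ is the supremum of the margins attainable with payoffs in $[0,1]$.

Put $\rho=1-e^{-t/n}$. This is approximately the expected fraction of $X$ seen in $t$ uniform draws.

**Proposition 3.** *Let $n,t,K$ vary so that $K\le n$, $K\to\infty$ and $t/\sqrt{n\ln K}\to\infty$. Then*

$$
\theta^*(n,t,K)=n\,K^{\max\{0,\;1/\rho-2\}+o(1/\rho)} .
$$

Take $K=n$ and payoffs in $[0,1]$. No margin can exceed $1/(n-1)$, since there are $n$ possible numbers of categories. Overfitting attains this bound up to a factor $n^{o(1)}$ once $t\ge n\ln2$. At $t=n/10$, the best margin is $n^{-\alpha+o(1)}$, where $\alpha=1/(e^{0.1}-1)\approx9.5$. If $t/n\to0$ within the range of the proposition, the best margin is smaller than every fixed negative power of $n$.

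Al-Najjar and Pai emphasize the case in which observables far outnumber observations. Particular refinements can be very costly in that case. Proposition 3 shows that overfitting nevertheless cannot supply an appreciable uniform penalty on the number of categories.

## 5. Discussion and conclusion

Overfitting and costs per category can be told apart without varying either the data or the stakes. When $t<n-1$, overfitting cannot reproduce the values generated by a pure cost per category. When $t<t^*(n,n)\sim\sqrt{2n\ln n}$, it cannot reproduce even the strict rankings.

### 5.1. Related literature

The closest precedent for Proposition 1 is Gilboa and Lehrer [7], who characterize the functions on partitions that are values of information for a Bayesian. Azrieli and Lehrer [2] treat stochastic signals. Cover and Van Campenhout [5] show that monotonicity is the only restriction on the ordering of feature sets by Bayes error. In these papers the distribution is known.

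With finite samples, Manski [9] and Mohlin [12] study how finely to categorize in treatment choice and in prediction. Proposition 3 of [1] gives one harmful refinement. Loog et al. [8] show that more data can hurt an empirical optimizer, and Chen et al. [4] obtain arbitrary patterns of rises and falls in risk along a chain of regression models. Proposition 1 determines the possible values on all partitions at once.

Our tools come from the polynomial method. The notion of order and the averaging over relabelings go back to Minsky and Papert [11]; see also Nisan and Szegedy [13]. Approximating the OR function within $\epsilon$ is known to require degree $\Theta(\sqrt{n\ln(1/\epsilon)})$. Bogdanov et al. [3] discuss this result and trade-offs between degree and coefficient size. Wu and Yang [16] solve the corresponding least-squares problem with discrete Chebyshev polynomials, and Williamson [15] uses their behavior under sampling without replacement.

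A transition at one half appears in the work of Polyanskiy et al. [14] on lossy population recovery. Our Lemma 4 is a version of their upper bound, and we include a proof for convenience. The new steps are the passage from an ordinal ranking of partitions to these approximation problems, the resulting lower bounds for arbitrary environments, and the constructions in which empirical optimization attains them.

### 5.2. Other inference rules

Observation 1 and all our lower bounds use only one property of the procedure: the distribution of $a_C$ is determined by the sample and by which observations lie in $C$. They therefore also hold for a fixed tie-breaking order, for shrinkage toward the pooled sample, and for values averaged over a prior on $P$. They need not hold if the choice of $a_C$ can depend on the unsampled members of $C$.

The constructions in Propositions 1 and 3 use many actions. We do not know the least stakes needed with only two.

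## Appendix A. Polynomials on a finite grid

For functions on $\{0,\dots,N\}$, write $\|f\|^2=\sum_jf(j)^2$. Let $\delta_0$ be the indicator of 0. Let $\Pi_D$ be the orthogonal projection onto the orthogonal complement of the polynomials of degree less than $D$.

For $m\le N$ and $F:\{0,\dots,m\}\to\mathbb R$, define

$$(H_{N,m}F)(j)=E\,F(|C\cap U|).$$

Here $C$ and $U$ are subsets of an $N$-element set, of sizes $j$ and $m$. Either one is uniformly random and the other is fixed.

The following facts about discrete Chebyshev polynomials can be found in [15, Eqs. (5)–(7) and Lemma 4.2].

**Theorem 1.** *There are orthogonal polynomials $\chi^N_0,\dots,\chi^N_N$, with $\deg\chi_k^N=k$ and $\chi_k^N(0)=1$, such that*

$$
\pi_k(N):=\|\chi_k^N\|^{-2}=\frac{2k+1}{(N+1)b_k(N)},\qquad b_k(N)=\prod_{i=1}^k\frac{N+1+i}{N+1-i}.
$$

*Moreover, $H_{N,m}\chi_k^m=\chi_k^N$ for $k\le m\le N$.*

It follows that $\delta_0=\sum_k\pi_k(N)\chi_k^N$, and that

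$$\|\Pi_D\delta_0\|^2=\sum_{k\ge D}\pi_k(N)=\prod_{i=0}^{D-1}\frac{N-i}{N+1+i}.$$

The last identity is checked by taking differences in $D$.

The function $\ln\frac{1+s}{1-s}$ has derivative at least 2 on $[0,1)$, and equals $2s+O(s^3)$ on $[0,1/2]$. Applying this to the two products gives

$$\|\Pi_D\delta_0\|\le e^{-D^2/(2N+1)}, \tag{5}$$

and, for $D,k\le N/2$,

$$
\|\Pi_D\delta_0\|^2\ge e^{-D^2/N-O(D^4/N^3)},\qquad \ln b_k(N)=\frac{k(k+1)}{N+1}+O(k^4/N^3). \tag{6}
$$

It also gives $\ln b_k(m)-\ln b_k(N)\ge k^2\big(\frac1{m+1}-\frac1{N+1}\big)$ for $k\le m$. Expanding $F$ in the $\chi_k^m$, we obtain

$$
\|\Pi_DH_{N,m}F\|^2\le\frac{N+1}{m+1}\exp\Big[-D^2\Big(\frac1{m+1}-\frac1{N+1}\Big)\Big]\|F\|^2. \tag{7}
$$

We also use an inequality due to Ehlich and Zeller and to Rivlin and Cheney, in the form given in [13].

**Theorem 2.** *Suppose the values of a polynomial $p$ at $0,\dots,N$ lie in an interval of length $R$, and $|p'|\ge c>0$ somewhere in $[0,N]$. Then $\deg p\ge\sqrt{cN/(c+R)}$.*

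## Appendix B. Proofs

### B.1. Observation 1

**Proof of Observation 1.** Fix the draws $(x_i,y_i)_{i=0}^t$ and average over tie-breaking. The integrand in (1) is then a function of the indicators $\mathbf 1(x_i\in C)$, and it vanishes when they all do. It is therefore a multilinear polynomial in at most $t+1$ indicators, with no constant term. Take expectations, and note that $\sum_{C\in\mathcal Q}\mathbf 1(S\subseteq C)=I_S(\mathcal Q)$. □

### B.2. Preliminaries

Let $w$ be a set function with $w(\emptyset)=0$, and let $W(\mathcal Q)=\sum_{C\in\mathcal Q}w(C)$. Write $\bar w(j)$ for the average of $w$ over sets of size $j$. Then $\bar W(\mathcal Q)=\sum_{C\in\mathcal Q}\bar w(|C|)$ is the average of $W$ over relabelings of $X$. It inherits parsimony from $W$, with the same margin.

The average of $\mathbf 1(S\subseteq C)$ over sets of size $j$ is $\binom j{|S|}/\binom n{|S|}$. So $\bar w_t$ is a polynomial of degree at most $t+1$.

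**Lemma 1.** *Suppose $W$ is $K$-parsimonious with margin $\gamma$, where $5\le K\le n$. Put*

$$c=\bar w(2)-2\bar w(1),\qquad s=\bar w(2)-\bar w(1),\qquad \xi(j)=\bar w(j)+c-sj .$$

*Then $\xi(0)=c\ge\gamma$, and $|\xi(j)|\le7cj^2/K$ for $1\le j\le n-3$.*

**Proof.** Merging two singletons raises $\bar W$ by $c$, so $c\ge\gamma$. Also $\xi(1)=\xi(2)=0$.

Suppose $\mathcal Q$ and $\mathcal Q'$ have the same number of categories, at most $K$, and each contains two singletons. Merging those of $\mathcal Q'$ shows that $\bar W(\mathcal Q')+c>\bar W(\mathcal Q)$. By symmetry, $|\bar W(\mathcal Q)-\bar W(\mathcal Q')|<c$.

For $3\le j\le n-3$, let $m=\max\{1,\lfloor(K-3)/(j+1)\rfloor\}$. Then

$$2m+3\le K,\qquad m(j+1)+2\le n,\qquad m\ge\frac{K-3}{2(j+1)}\ge\frac K{7j}.$$

Give $\mathcal Q$ $m$ categories of size $j$ and $m$ of size 1. Give $\mathcal Q'$ $m$ categories of size $j-1$ and $m$ of size 2. Complete each with two singletons and at most one further category. The comparison above yields $m|\xi(j)-\xi(j-1)|<c$. Hence $|\xi(j)-\xi(j-1)|\le7cj/K$, and summing proves the claim. □

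We next damp $\xi$ at large sizes. Let $T_\sigma$ be the Chebyshev polynomial of degree $\sigma=\lceil\sqrt n\rceil$, and set

$$
g(j)=\left(\frac{n\,[1-T_\sigma(1-2j/n)]}{2\sigma^2j}\right)^3 .
$$

This is a polynomial of degree at most $3\sqrt n$. Since $T_\sigma'(1)=\sigma^2$ and $|T_\sigma|\le1$ on $[-1,1]$, we have $g(0)=1$ and $0\le g(j)\le j^{-3}$ for $1\le j\le n$. For $3\le\ell\le n$, define

$$
\psi_\ell(j)=\xi(j)\,g(j)\binom{n-j}{\ell}\Big/\binom n\ell .
$$

**Lemma 2.** *There is an absolute constant $K_0$ with the following property. Under the hypotheses of Lemma 1, if $K\ge K_0$ and $D=\lfloor\sqrt{n(2\ln K-6)}\rfloor$, then $\|\Pi_D\psi_\ell\|\ge3c/K$.*

**Proof.** The last factor of $\psi_\ell$ lies in $[0,1]$, equals 1 at $j=0$, and vanishes for $j>n-3$. Lemma 1 gives

$$\|\psi_\ell-c\delta_0\|\le\frac{7c}K\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\le\frac{9c}K.$$

Since $n\ge K\ge K_0$, (6) gives $\|\Pi_D\delta_0\|^2\ge e^5/K^2$ when $K_0$ is large. Thus $\|\Pi_D\delta_0\|\ge12/K$, and the triangle inequality completes the proof. □

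The remaining two lemmas are used for the upper bounds.

**Lemma 3.** *Let $p$ be a polynomial of degree at most $t+1$ with $p(0)=0$. The investment problem has an environment, with $x$ uniform and $y$ independent of $x$, in which*

$$W_t(\mathcal Q)=c_0-c_1\sum_{C\in\mathcal Q}p(|C|)$$

*for some constants $c_0$ and $c_1>0$.*

**Proof.** For a distribution $\nu$ of returns, let $\mu$ be its mean and put $s_k=E\operatorname{sgn}(y_1+\dots+y_k)$, with $s_0=0$. We claim that $(\mu,s_1,\dots,s_t)$ can take every value in some neighborhood of 0.

At any symmetric $\nu$, this vector is 0. For $y=1,\dots,t+1$, consider moving mass from $-y$ to $y$. The derivatives of $\mu$ and $s_k$ in this direction are $2y$ and $2k\phi_k(y)$, where

$$\phi_k(y)=E\operatorname{sgn}(y+y_1+\dots+y_{k-1}).$$

When $\nu$ is uniform on $\{\pm1\}$, we have $\phi_k(y)=1$ for $y\ge k$, and $\phi_k(k-1)<1$. Suppose that $\lambda_0y+\sum_{k=1}^t\lambda_k\phi_k(y)=0$ for $y=1,\dots,t+1$. The equations at $t$ and $t+1$ give $\lambda_0=0$ and $\sum_{k\geq1}\lambda_k=0$. Those at $t-1,\dots,1$ then give $\lambda_t=\dots=\lambda_2=0$ in turn, and so $\lambda_1=0$.

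The Jacobian is therefore nonsingular. It remains so at a nearby symmetric $\nu$ with full support, where the inverse function theorem proves the claim.

The Bernstein polynomials span the polynomials of degree at most $t$. Hence $p(j)=\frac jnE\,h(B_j)$ for some function $h$, where $B_j\sim\mathrm{Bin}(t,j/n)$. For small $\epsilon>0$, choose $\nu$ with $\mu=\epsilon$ and $s_k=\epsilon(h(0)-h(k))$. In a category with $k$ observations, the decision maker invests with probability $(1+s_k)/2$. Therefore

$$W_t(\mathcal Q)=\frac\epsilon2+\frac{\epsilon^2}2\Big(h(0)-\sum_{C\in\mathcal Q}p(|C|)\Big).\qquad\square$$

Write $v^+=\max\{v,0\}$.

**Lemma 4.** *For $r,\epsilon\in(0,1)$, there is a function $f$ on $\{0,\dots,n\}$ such that, for all $j\le n$,*

$$
|E f(\mathrm{Bin}(j,r))-\delta_0(j)|\le\epsilon,\qquad |f(j)|\le\sqrt{2\ln(1/\epsilon)}\;\epsilon^{-(1/r-2)^+}.
$$

**Proof.** For large $N$, put $m=\lfloor rN\rfloor$, $D=\lceil\sqrt{(2N+1)\ln(1/\epsilon)}\rceil$ and $f_N=\sum_{k<D}\pi_k(N)\chi_k^m$. Then $H_{N,m}f_N=\delta_0-\Pi_D\delta_0$, which is within $\epsilon$ of $\delta_0$ by (5). Moreover,

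$$
\|f_N\|^2=\sum_{k<D}\frac{\pi_k(N)^2}{\pi_k(m)}\le\frac{D^2}{N+1}\max_{k<D}\frac{b_k(m)}{b_k(N)^2}.
$$

By (6), the right side tends to $2\ln(1/\epsilon)\,\epsilon^{-2(1/r-2)^+}$ as $N\to\infty$. Let $f$ be a subsequential limit of $f_N$ on $\{0,\dots,n\}$. For each fixed $j$, the hypergeometric law defining $H_{N,m}$ converges to $\mathrm{Bin}(j,r)$. Both bounds follow. □

### B.3. Proposition 1

**Proof of Proposition 1.** Let $z_x=P(x,\cdot)\in\mathbb R^Y$ and $z_C=\sum_{x\in C}z_x$, and let $\Lambda$ be the span of the $z_x$.

Call $P$ *generic* if the $n+2$ vectors $(z_x)_{x\in X},q,q'$ are linearly independent whenever $q$ and $q'$ are distinct rational probability vectors on $Y$. Since $|Y|\ge n+2$, each pair $q,q'$ excludes a proper algebraic subset of the simplex. There are countably many pairs, so almost every $P$ is generic. Fix such a $P$.

*Step 1: One action for each empirical distribution.* Let $\Phi$ be the finite set of empirical distributions on $Y$ of samples of sizes $1,\dots,T$. For $q\in\Phi$, let $v_q$ be the projection of $q$ onto $\Lambda^\perp$, scaled to unit length. Genericity and the Cauchy–Schwarz inequality give

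$$q\cdot v_q>0,\qquad q\cdot v_q>q\cdot v_{q'}\quad(q'\ne q).$$

Thus $v_q$ is a bet that is fair at every observable, but looks best when the sample has distribution $q$.

Take any vectors $g_q\in\mathbb R^Y$. Let action $q\in\Phi$ have payoff vector $g_q+Lv_q$. Add a safe action paying the constant $b$, and a further action with payoff vector $-b\mathbf 1-\sum_qg_q$.

Choose $b$ so large that the safe action is optimal at every $x$. This choice does not depend on $L$. Then choose $L$ so large that, at each empirical distribution $q$, action $q$ is the unique empirical maximizer. A uniformly random action has expected payoff zero at every $x$. Hence, for $t\le T$,

$$
w_t(C)=\sum_{k=1}^t\binom tk(1-z_C\cdot\mathbf 1)^{t-k}\sum_{|\alpha|=k}\binom k\alpha z_C^\alpha\,(z_C\cdot g_{\alpha/k}), \tag{8}
$$

where $\alpha$ ranges over vectors of outcome counts and $z^\alpha=\prod_yz(y)^{\alpha_y}$.

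*Step 2: A spanning property.* We claim that if $1\le|S|\le t+1$, then $\mathbf 1(S\subseteq C)$ is a linear combination of functions $z_C^\alpha z_C(y)$ in which $|\alpha|=t$ and some coordinate of $\alpha$ equals 1.

The $z_x$ are independent, so each $\mathbf 1(x\in C)$ is a linear function of $z_C$. Repeating a factor if necessary, we can write $\mathbf 1(S\subseteq C)$ as a homogeneous polynomial of degree $t+1$ in $z=z_C$. Write any one of its monomials as $z(y)z(y')R(z)$, where $\deg R=t-1$.

By genericity, the unit vector at $y'$ is not in $\Lambda$. So some vector of $\Lambda^\perp$ has a nonzero $y'$ coordinate. On $\Lambda$, therefore, $z(y')$ is a linear combination of the other coordinates. Substitute this combination into $R$. Every monomial of $z(y')R(z)$ now has exponent exactly 1 at $y'$, which proves the claim.

*Step 3: Choosing the $g_q$.* We proceed through $t=1,\dots,T$. At stage $t$, we choose $g_q$ for those $q$ that first occur at sample size $t$. These include $\alpha/t$ whenever $|\alpha|=t$ and some coordinate of $\alpha$ equals 1.

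The terms of (8) fixed at earlier stages form a polynomial in $z_C$ of degree at most $t+1$, with no constant term. They are thus a combination of the $\mathbf 1(S\subseteq C)$ with $1\le|S|\le t+1$. By Step 2, the new vectors can make $w_t$ equal to any such combination. Choose the one whose coefficients are those of $V_t$. Later stages do not affect $w_t$. □

**Proof of Corollary 1.** Take $V_t=\sum_{|S|=2}(2I_S(\mathcal Q_t)-1)I_S$. It has order at most 2 and is uniquely maximized at $\mathcal Q_t$. □

**Proof of Corollary 2.** By inclusion–exclusion, $|\mathcal Q|=\sum_{S\ne\emptyset}(-1)^{|S|+1}I_S(\mathcal Q)$. The coefficient of $I_X$ is nonzero, and it is identified by (2). Apply Observation 1 and Proposition 1. □

### B.4. Proposition 2

**Proof of Proposition 2.** *Three categories.* The number of triples that meet three different categories is

$$\tfrac16\Big(n^3-3n\sum_C|C|^2+2\sum_C|C|^3\Big).$$

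Subtract $n^2$ times this number from $\sum_C\binom{|C|}2$. The result equals $\binom n2$ with one category, lies in $[0,\binom n2)$ with two, and is negative with three. Lemma 3 realizes a positive affine transformation of it with $t=2$.

*The upper bound in (3).* Let $t=D=\lceil\sqrt{(2n+1)\ln(8K)}\rceil$. By (5), the function $f=\delta_0-\Pi_D\delta_0$ on $\{0,\dots,n\}$ is within $1/(8K)$ of $\delta_0$. It is a polynomial of degree less than $D$.

Put $p=f(0)-f$. Then $p(0)=0$, and $|p(j)-1|\le1/(4K)$ for $1\le j\le n$. So $\sum_Cp(|C|)$ is within $1/4$ of $|\mathcal Q|$ whenever $|\mathcal Q|\le K$. Apply Lemma 3.

*The lower bound in (3).* The bound is trivial for $n=4$, so let $n\ge5$. Suppose $W_t$ is 4-parsimonious, and write $\bar w=\bar w_t$.

Let the best two-category partition under $\bar W$ have sizes $j\ge n-j$, so that $j\ge3$. Let $R>0$ be its value minus that of the worst three-category partition. The values of all partitions with two or three categories lie in an interval of length $R$. The partition with sizes $j-2,\,n-j,\,1,\,1$ lies below this interval, so

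$$R<[\bar w(j)-\bar w(j-1)-\bar w(1)]+[\bar w(j-1)-\bar w(j-2)-\bar w(1)].$$

Hence, for some $N\in\{j-1,j\}$, the polynomial

$$i\mapsto\bar w(i)+\bar w(N-i)+\bar w(n-N)$$

falls by more than $R/2$ between 0 and 1. Its values at $0,\dots,N$ are values of partitions with two or three categories. Theorem 2 gives $t+1\ge\sqrt{N/3}\ge\sqrt{(n-2)/6}$.

*Equation (4).* Suppose $W_t$ is $K$-parsimonious and $K\ge K_0$. The polynomial $\psi_3$ has degree at most $t+4+3\sqrt n$. By Lemma 2, its degree is at least $\lfloor\sqrt{n(2\ln K-6)}\rfloor$. Thus $t\ge\sqrt{2n\ln K}-O(\sqrt n)$. For $K<K_0$ this inequality is trivial. The upper bound in (3) supplies the reverse inequality. □

### B.5. Proposition 3

**Proof of Proposition 3.** Put $\Gamma=(\ln K)/\rho$. Since $\min\{t,n\}/2\le\rho n\le t$, the hypotheses imply

$$1/\rho=o(\Gamma),\qquad \Gamma+\sqrt n=o(\rho n). \tag{9}$$

We must show that $\ln(\theta^*/n)=(1/\rho-2)^+\ln K+o(\Gamma)$. Fix $\eta\in(0,1/10)$. Implied constants may depend on $\eta$, and all statements refer to sufficiently late terms of the sequence.

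*The lower bound.* Suppose $0\le u\le\theta$ and $W_t$ is $K$-parsimonious with margin 1. Since $0\le\bar w_t(j)\le\theta j/n$, Lemma 1 gives $1\le c\le2\theta/n$. This suffices when $\rho\ge1/2$. Assume now that $\rho<1/2$, so that $t\le2\rho n<n$.

*Step 1: Few observables are seen.* Let $\mathcal E$ be the event that $x_0,\dots,x_t$ take at most $m=\lceil(1+\eta)\rho n\rceil$ distinct values. By concavity, the expected number of distinct values is at most

$$n\big(1-(1-1/n)^{t+1}\big)=\rho n+O(1).$$

Changing one draw changes that number by at most 1. By the bounded differences inequality [10], it exceeds its mean by $v>0$ with probability at most $e^{-2v^2/(t+1)}$. Therefore $\Pr(\mathcal E^c)\le e^{-\eta^2\rho n/2}$.

If $\theta\Pr(\mathcal E^c)>1/2$, then $\ln(\theta/n)\ge\eta^2\rho n/2-\ln(2n)$, and the required bound follows from (9). Otherwise, define $w$ by inserting the indicator of $\mathcal E$ into the expectation in (1). The associated $W$ satisfies $W_t-1/2\le W\le W_t$, so it has margin $1/2$. From here on, $c,s,\xi$ and $\psi_\ell$ refer to this $w$.

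Fix draws in $\mathcal E$, and extend $\{x_0,\dots,x_t\}$ to a set $U$ of size $m$. The integrand defining $w(C)$ depends on $C$ only through $C\cap U$. Its average over the $k$-element subsets of $U$ lies in $[0,\theta k/m]$. Averaging over the draws gives

$$\bar w=H_{n,m}F,\qquad 0\le F(k)\le\theta k/m.$$

Since $c,|s|\le2\theta/n$, it follows that $\xi=H_{n,m}\tilde F$, where

$$\tilde F(k)=F(k)+c-snk/m,\qquad|\tilde F(k)|\le3\theta(k+1)/m .$$

*Step 2: Representing $\psi_\ell$.* Let $\ell=\lceil\eta\rho n\rceil$ and $M=m+2\ell\le n$. By (9), $\deg g\le3\sqrt n\le\ell/2$. Theorem 1 and (6) give $g=H_{n,\ell}G$, where

$$\|G\|^2\le\|g\|^2\max_{k\le3\sqrt n}b_k(\ell)\le e^{O(1/\rho)}.$$

Draw independent uniform subsets $U_1,U_2,U_3$ of $X$, of sizes $m,\ell,\ell$. For $|C|=j$,

$$\psi_\ell(j)=E\big[\tilde F(|C\cap U_1|)\,G(|C\cap U_2|)\,\mathbf 1(C\cap U_3=\emptyset)\big].$$

Let $U'$ be a uniformly random set of size $M$ containing their union. By symmetry, $U'$ is uniform, and the conditional expectation of the integrand given $U'$ is a function $Z(k)$ of $k=|C\cap U'|$ alone. Thus $\psi_\ell=H_{n,M}Z$.

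Given $U'$, the set $U_3$ is a uniform subset of it. It misses $C$ with probability at most $(1-\ell/M)^k\le(1-\eta/2)^k$. Hence

$$|Z(k)|\le\frac{3\theta(k+1)}m\,\|G\|\,(1-\eta/2)^k,\qquad\text{so}\qquad\|Z\|\le\frac\theta n\,e^{O(1/\rho)}.$$

*Step 3: Comparing the two estimates.* With $D$ as in Lemma 2, that lemma and (7) give

$$
\frac3{2K}\le\|\Pi_D\psi_\ell\|\le\frac\theta n\exp\Big[O(1/\rho)-\frac{D^2}2\Big(\frac1{M+1}-\frac1{n+1}\Big)\Big].
$$

Now $D^2\sim2n\ln K$ and $M\sim(1+3\eta)\rho n$. Consequently

$$\ln(\theta/n)\ge\Big(\frac1{(1+3\eta)\rho}-2\Big)\ln K-o(\Gamma).$$

Since $\eta$ is arbitrary, the lower bound follows.

*The upper bound.* Let $r=1-e^{-(1-\eta)t/n}$, so that $r\ge(1-\eta)\rho$ by concavity. Take $f$ from Lemma 4 with $\epsilon=1/(8K)$, and put

$$p(j)=f(0)-Ef(\mathrm{Bin}(j,r)),\qquad h(k)=nr\,\frac{f(k+1)-f(0)}{k+1}\quad(0\le k<n).$$

Then $|p(j)-1|\le1/(4K)$ for $1\le j\le n$. The identity $\binom j{k+1}=\frac j{k+1}\binom{j-1}k$ gives

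$$\frac jn\,Eh(\mathrm{Bin}(j-1,r))=-p(j). \tag{10}$$

Also $|h|\le h^*:=2n\sqrt{2\ln(8K)}\,(8K)^{(1/r-2)^+}$.

Let $Y=X\times\{1,\dots,L\}$. Let $x$ be uniform and $y=(x,i)$, where $i$ is uniform and independent of $x$. The actions are the nonempty sets $S\subseteq Y$ with $|S|\le t$, together with $L'$ default actions that each pay the constant $h(0)$.

To define the remaining payoffs, let $J$ be Poisson with mean $(1-\eta)t$. Add $t-|S|$ blanks to $S$, order these $t$ items at random, and keep the first $\min\{J,t\}$. Count the distinct first coordinates other than $x$ among the outcomes kept, and let $v(x,S)$ be the expected value of $h$ at this count. Set

$$
u((x,i),S)=\begin{cases}h^*\big(3+\frac1{t|S|}\big),&(x,i)\in S,\\[2pt] v(x,S),&(x,i)\notin S.\end{cases}
$$

The stakes are at most $5h^*$.

Suppose a category has $k\ge1$ observations, and let $S$ be the set of their outcomes. Action $S$ has total sample payoff above $3kh^*$. Its strict supersets earn less than it does. An action that omits an observed outcome earns at most $(k-1)(3+1/t)h^*+h^*<3kh^*$, and a default earns at most $kh^*$. So $S$ is chosen.

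Take $L$ large, so that $y_0,\dots,y_t$ are distinct with probability arbitrarily close to 1. Then take $L'$ large, so that a category without observations receives a default with probability arbitrarily close to 1. By exchangeability, $w_t(C)$ is then arbitrarily close to $\frac{|C|}nE[h(B)\mid x_0\in C]$. Here $B$ counts the elements of $C\setminus\{x_0\}$ that appear among the first $\min\{J,t\}$ observations.

Among the first $J$ draws of an infinite sample, the observables appear independently, each with probability $r$. The Chernoff bound gives $\Pr(J>t)\le e^{-\eta^2t/2}$. By (10), we can therefore arrange that, for every $\mathcal Q$,

$$\Big|W_t(\mathcal Q)+\sum_{C\in\mathcal Q}p(|C|)\Big|\le2h^*e^{-\eta^2t/2}+\frac1{24}\le\frac1{12}.$$

The last inequality holds because $\ln h^*=O(\ln n+\Gamma)=o(t)$, by (9).

Thus $W_t(\mathcal Q)$ is within $1/3$ of $-|\mathcal Q|$ whenever $|\mathcal Q|\le K$. Multiplying payoffs by 3 gives margin 1 with stakes at most $15h^*$. Hence

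$$\ln(\theta^*/n)\le\Big(\frac1{(1-\eta)\rho}-2\Big)^+\ln K+o(\Gamma).$$

Since $\eta$ is arbitrary, the proof is complete. □

## References

[1] N.I. Al-Najjar, M.M. Pai, Coarse decision making and overfitting, J. Econ. Theory 150 (2014) 467–486.

[2] Y. Azrieli, E. Lehrer, The value of a stochastic information structure, Games Econ. Behav. 63 (2008) 679–693.

[3] A. Bogdanov, N.S. Mande, J. Thaler, C. Williamson, Approximate degree, secret sharing, and concentration phenomena, in: APPROX/RANDOM, 2019, arXiv:1906.00326.

[4] L. Chen, Y. Min, M. Belkin, A. Karbasi, Multiple descent: Design your own generalization curve, in: NeurIPS, 2021.

[5] T.M. Cover, J.M. Van Campenhout, On the possible orderings in the measurement selection problem, IEEE Trans. Syst. Man Cybern. 7 (1977) 657–661.

[6] R.A. Dye, Costly contract contingencies, Int. Econ. Rev. 26 (1985) 233–250.

[7] I. Gilboa, E. Lehrer, The value of information: An axiomatic approach, J. Math. Econ. 20 (1991) 443–459.

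[8] M. Loog, T. Viering, A. Mey, Minimizers of the empirical risk and risk monotonicity, in: NeurIPS, 2019, arXiv:1907.05476.

[9] C.F. Manski, Statistical treatment rules for heterogeneous populations, Econometrica 72 (2004) 1221–1246.

[10] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[11] M. Minsky, S. Papert, Perceptrons, MIT Press, 1969.

[12] E. Mohlin, Optimal categorization, J. Econ. Theory 152 (2014) 356–381.

[13] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994) 301–313.

[14] Y. Polyanskiy, A.T. Suresh, Y. Wu, Sample complexity of population recovery, in: COLT, 2017, arXiv:1702.05574.

[15] C. Williamson, Symmetric bounded indistinguishability: Hypergeometric smoothing and Hahn polynomials, arXiv:2605.13771, 2026.

[16] Y. Wu, P. Yang, Sample complexity of the distinct elements problem, Math. Stat. Learn. 1 (2018) 37–72.
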